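\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newcommand{\assum}[1]{\medskip\noindent\textbf{Assumption #1:}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\wh}{\widehat}
\newcommand{\T}{^{\rm T}}

\begin{document}

\begin{center}
\LARGE Bias of the Just Identified Indirect Inference Estimator: Four Rates through One Inequality
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The bias of an estimator can be reduced by solving for the parameter at which its expectation equals its observed value. The main theorem of Zhang et al.\ (2022) gives four bias orders for the resulting Just Identified iNdirect Inference estimator (JINI), in fixed and increasing dimension. It is proved there case by case, on top of a separate consistency theorem. We derive all four orders from one inequality that holds sample by sample, using only the triangle inequality and the mean value theorem. The first three orders need integrability conditions that the original statement omits, and we show by example that they are false otherwise. Under the assumptions exactly as printed, we prove the fourth result in full and the first three as expansions in probability. The same approach gives consistency, the limiting distribution, and the bias order for inconsistent initial estimators.
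\end{abstract}

\section{Introduction}

Estimators that are easy to compute are often biased. In a parametric model, one remedy is to regard the expectation of such an estimator as a function of the parameter and to invert this function. The result is JINI. Its central property, stated in Theorems 3 and 7 of Zhang et al.\ (2022), is that it removes the linear part of the bias of a consistent initial estimator and reduces the order of the nonlinear part.

The difficulty in proving this is that the bias function is assumed smooth only near the true parameter, while an expectation involves every sample. The original proof first places JINI near the true parameter with high probability and then expands there. In this paper we instead bound the nonlinear part of the bias function on the whole parameter space. No preliminary convergence result is then needed, and probability enters only in the last step.

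\subsection{A Motivating Example}

Consider a scalar parameter with true value $0$, and an initial estimator with expectation $\theta+c+\ell\theta-a\theta^2$. Let $v$ be the difference between this estimator and its expectation. JINI solves $(1+\ell)\wh\theta=v+a\wh\theta^2$, so that
\[
\E(\wh\theta)=\frac{a}{1+\ell}\,\E(\wh\theta^2).
\]
The constant $c$ has disappeared and the slope $\ell$ only rescales the answer. What remains is the expectation of the nonlinear part. The general proof has the same form. The formula also shows that the bias depends on a moment of the error, which a rate in probability does not control.

\subsection{Main Results and Contributions}

Theorem~\ref{thm:main} gives the four results of Theorems 3 and 7 of Zhang et al.\ (2022), with the same rates, smoothness conditions and range of the dimension $p$. The original proof consists of four separate arguments (their Supplementary Materials H to K). Three of them rest on a consistency proof (their Supplementary Material E), which invokes Theorem 2.1 of Newey and McFadden (1994). Our proof consists of two inequalities and a table with four rows. It uses no consistency theorem, no Jacobians at random intermediate points and no Neumann series.

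One qualification is unavoidable: \emph{the first three results are false under the formal assumptions as printed} (Proposition~\ref{prop:counter}). The original proof treats a rate in probability as a bound on moments, and it discards an event of small probability inside an expectation. Our Assumptions F and G address these two steps, and neither can be omitted. Theorem~\ref{thm:main} also states what holds without them.

Theorem~\ref{thm:incons} is a by-product for inconsistent initial estimators. Under an identifiability condition that is uniform in $p$, it lowers a factor $p^2$ in the original results to $p^{3/2}$.

\subsection{Related Work}

JINI is a form of indirect inference (Gouri\'eroux et al., 1993) and is closely tied to the iterative bootstrap of Kuk (1995). Gouri\'eroux et al.\ (2000) showed that this type of correction is exact for a generalized mean, and MacKinnon and Smith (1998) obtained unbiasedness for linear bias functions. Arvanitis and Demos (2010) stressed that moment approximations for indirect estimators need separate justification, which they supplied through Edgeworth expansions. Earlier forms of the theorem considered here appear in Guerrier et al.\ (2019, 2020). Zhang et al.\ (2026) use the same bias decomposition, followed by a Taylor expansion, in semiparametric regression.

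The closest argument is that of Zhang et al.\ (2022). The bound \eqref{eq:size} below, and the matrices that we subtract from the bias function, already occur in their proofs. Bounding a function minus an affine part by a global envelope, and then integrating, is a familiar way to estimate the gap in Jensen's inequality (see e.g., Liao and Berg, 2017; Gao et al., 2017). Our contribution is to combine these ingredients so that the localization step disappears and the four cases share one proof, and to identify the missing integrability conditions.

\subsection{Organization}

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:cons} states the main theorem, and Section~\ref{sec:incons} treats inconsistent initial estimators. Section~\ref{sec:counter} gives the counterexamples and Section~\ref{sec:concl} concludes. The assumptions are collected in Section~\ref{sec:cond}, and the proofs follow in the supplementary materials.

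\section{Definition of JINI}
\label{sec:def}

A sample of size $n$ is drawn from $F_{\theta_0}$, where $\theta_0\in\Theta\subset\mathbb{R}^p$ and $p$ may depend on $n$. The initial estimator $\wh\pi$ takes values in $\Theta$. Under $F_\theta$ it has probability limit $\pi(\theta)$ and expectation
\[
\pi(\theta,n)=\pi(\theta)+b(\theta).
\]
It is consistent when $\pi(\theta)=\theta$. We suppress the dependence on $n$ of the bias function $b$ and of related objects. Expectations $\E$ are taken under $F_{\theta_0}$, so $v\equiv\wh\pi-\pi(\theta_0,n)$ satisfies $\E(v)=0$.

JINI is a solution $\wh\theta\in\Theta$ of $\pi(\wh\theta,n)=\wh\pi$. As in Zhang et al.\ (2022), the existence of a solution is part of the definition. Any measurable choice of solution is allowed. The defining equation can be written as
\begin{equation}\label{eq:root}
\pi(\wh\theta)-\pi(\theta_0)=v-\{b(\wh\theta)-b(\theta_0)\}.
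\end{equation}
We use $\|\cdot\|$ for the Euclidean norm and its operator norm, and set
\[
\Delta\equiv\wh\theta-\theta_0,\qquad
\bar b\equiv\sup_{\theta\in\Theta}\|b(\theta)\|,\qquad
H\equiv\|v\|+2\bar b,\qquad
\delta\equiv p^{1/2}n^{-\alpha}.
\]
Assumptions B and C say that $\|v\|=\cO_p(\delta)$ with $\delta\to0$, and that $\bar b=\cO(p^{1/2}n^{-\beta})$ with $\beta>\alpha$. Hence $\bar b=\cO(\delta)$ and $H=\cO_p(\delta)$. The notation $x\lesssim y$ means $x\le Cy$ for all large $n$, where $C$ does not depend on $n$, $\theta$ or the sample.

\section{Bias of JINI with Consistent Initial Estimators}
\label{sec:cons}

When $\pi(\theta)=\theta$, the left side of \eqref{eq:root} is $\Delta$, and therefore
\begin{equation}\label{eq:size}
\|\Delta\|\le H.
\end{equation}
Now take any nonrandom matrix $L$ with $\|L\|\le1/2$, and remove it from the bias function by setting
\[
\rho(\theta)\equiv b(\theta)-b(\theta_0)-L(\theta-\theta_0).
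\]
Then \eqref{eq:root} reads $(I_p+L)\Delta=v-\rho(\wh\theta)$. Since $\|(I_p+L)x\|\ge\|x\|/2$ for all $x$, the matrix $I_p+L$ is invertible and
\begin{equation}\label{eq:key}
\|\Delta-(I_p+L)^{-1}v\|\le2\|\rho(\wh\theta)\|.
\end{equation}
The vector $(I_p+L)^{-1}v$ has mean zero, so the bias has norm at most $2\,\E\|\rho(\wh\theta)\|$. It remains to bound the nonrandom function $\rho$.

Assumptions C.1 to C.4 provide such bounds within a fixed distance $\epsilon$ of $\theta_0$. They say, in turn, that $b$ is differentiable, affine up to a remainder of order $n^{-\beta_2}$, quadratic up to a remainder of order $n^{-\beta_3}$, or exactly affine. Samples that may take $\wh\theta$ farther away are accounted for by
\[
\tau\equiv p^{1/2}n^{-\beta}\,\E\{H\,\mathbf{1}(H>\epsilon)\},
\]
which depends only on the initial estimator. Assumption F asks that $\delta$ bound $v$ in mean (in mean square for the third result). Assumption G asks that the remainder keep its order throughout $\Theta$, or else that $\tau$ be negligible.

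\begin{Theorem}\label{thm:main}
Let the initial estimator be consistent and let Assumptions A, B and C in Section~\ref{sec:cond} hold, with $p$ fixed or diverging.
\begin{enumerate}
\item Under Assumptions C.1 and F,
\[
\|\E(\wh\theta)-\theta_0\|=\cO(\gamma_1),\qquad \gamma_1\equiv p^{3/2}n^{-(\alpha+\beta)}.
\]
\item Under Assumptions C.2, F and G,
\[
\|\E(\wh\theta)-\theta_0\|=\cO(\gamma_2),\qquad \gamma_2\equiv p^{3/2}n^{-(\alpha+\beta_2)}.
\]
\item Under Assumptions C.3, F and G,
\[
\|\E(\wh\theta)-\theta_0\|=\cO(\gamma_3),\qquad \gamma_3\equiv pn^{-(2\alpha+\beta_2)}+p^{1/2}n^{-\beta_3}.
\]
\item Under Assumption C.4, $\E(\wh\theta)=\theta_0$ for all large $n$.
\end{enumerate}
Without Assumption G, results $j=2,3$ hold with $\gamma_j+\tau$ in place of $\gamma_j$. With neither F nor G, Assumption C.$j$ for $j=1,2,3$ still gives $\|\wh\theta-\theta_0-Mv\|=\cO_p(\gamma_j)$ for a nonrandom matrix $M=M(n)$.
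\end{Theorem}

These norm bounds imply the same bounds on $s\T\{\E(\wh\theta)-\theta_0\}$ for all unit vectors $s$, which is the form of Theorem 7 of Zhang et al.\ (2022). Fixing $p$ gives the form of their Theorem 3.

Both added conditions can be checked from moments of the initial estimator. If $\E\|v\|^q=\cO(\delta^q)$ for some $q\ge2$, then Assumption F holds and
\begin{equation}\label{eq:markov}
\tau\le p^{1/2}n^{-\beta}\epsilon^{1-q}\,\E(H^q)=\cO(p^{1/2}n^{-\beta}\delta^q).
\end{equation}
For example, take $p$ fixed and $(\alpha,\beta,\beta_2,\beta_3)=(1/2,1,2,3)$. The bias orders $n^{-3/2}$, $n^{-5/2}$ and $n^{-3}$ then hold as soon as $n^{1/2}\|v\|$ has bounded first, third and fourth moments, respectively.

\section{Extension to Inconsistent Initial Estimators}
\label{sec:incons}

For general $\pi$, equation \eqref{eq:root} bounds $\|\pi(\wh\theta)-\pi(\theta_0)\|$ by $H$. We now subtract the linear part of $\pi$, whose Jacobian at $\theta_0$ we denote by $A$. The matrix $\Sigma$ and the variable $Z$ below describe the limiting distribution of the initial estimator (Assumption E).

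\begin{Theorem}\label{thm:incons}
Under Assumptions A, B, C and D in Section~\ref{sec:cond}, $\|\wh\theta-\theta_0\|=\cO_p(\delta)$. Moreover:
\begin{enumerate}
\item If $\E\|v\|^2=\cO(\delta^2)$, then $\|\E(\wh\theta)-\theta_0\|=\cO(p^{3/2}n^{-2\alpha}+p^{1/2}n^{-\beta})$.
\item Let Assumption E hold, with $p^{1/2}n^{\alpha-\beta}\to0$ and $p^{3/2}n^{-\alpha}\to0$. Put $V\equiv A^{-1}\Sigma(A^{-1})\T$. Then $n^\alpha s\T V^{-1/2}(\wh\theta-\theta_0)\overset{D}{\to}Z$ for every sequence of unit vectors $s$. If the initial estimator is consistent, the condition $p^{3/2}n^{-\alpha}\to0$ is not needed.
\end{enumerate}
\end{Theorem}

For fixed $p$, this gives Theorem 1 of Zhang et al.\ (2022), with the transpose in $V$ that is needed when $A$ is not symmetric. It also gives their Theorem 2 under a second moment bound. For diverging $p$ and consistent initial estimators, it gives their Theorems 4 and 5.

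For diverging $p$ and inconsistent initial estimators, it has $p^{3/2}$ where their Theorems 5 and 6 have $p^2$. With $\alpha=1/2$ and $\beta=1$, the limiting distribution thus requires $p^3/n\to0$ rather than $p^4/n\to0$. In this case, however, our Assumption D is stronger than their injectivity condition, so Theorem~\ref{thm:incons} does not contain their statements.

\section{Counterexamples}
\label{sec:counter}

The next result shows that Assumptions F and G are not artifacts of our proof.

\begin{Proposition}\label{prop:counter}
Each of the following occurs for a consistent initial estimator in an i.i.d.\ model with $p=1$, in which JINI always exists and is unique, and Assumptions A, B and C hold with $\alpha=1/2$.
\begin{enumerate}
\item Assumptions C.1, C.2, C.3 and G hold with $\beta=\beta_2=2$ and $\beta_3=3$, but $\E(\wh\theta)-\theta_0\ge n^{-2}/\log n$.
\item For a given $q\ge2$ we have $\E|v|^q=\cO(n^{-q/2})$, and Assumptions C.2 and C.3 hold with $(\beta,\beta_2,\beta_3)=(1,2,3)$, but $\E(\wh\theta)-\theta_0\ge n^{-1-q/2}$.
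\end{enumerate}
\end{Proposition}

In the first example $\gamma_1=\gamma_2=n^{-5/2}$ and $\gamma_3=n^{-3}$, so all three bias orders fail without Assumption F. In the second, Assumption F holds, but the order $\gamma_2$ fails for $q<3$ and the order $\gamma_3$ fails for $q<4$. Hence Assumption G cannot be dropped, and the order in \eqref{eq:markov} is attained.

\section{Conclusions}
\label{sec:concl}

JINI differs from the true parameter by a vector of mean zero and a term controlled by the nonlinear part of the bias function. The four bias orders correspond to four bounds on that part. Because the inequality holds sample by sample, it yields both an expansion in probability and a bound on the bias, and it shows which moments the latter requires.

\section{Technical Conditions}
\label{sec:cond}

Assumptions A, B, C and C.1 to C.4 restate the conditions S.A, S.B, S.C and S.C.1 to S.C.4 of Zhang et al.\ (2022), which include their conditions for fixed $p$.

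\assum{A} $\Theta$ is compact and convex, and $\theta_0$ is an interior point.

\assum{B} For some $\alpha>0$, $\delta=p^{1/2}n^{-\alpha}\to0$ and $\|v\|=\cO_p(\delta)$.

\assum{C} For some $\beta>\alpha$, $\bar b=\cO(p^{1/2}n^{-\beta})$.

\medskip
Let $\cB\equiv\{\theta\in\Theta:\|\theta-\theta_0\|\le\epsilon\}$ for a fixed $\epsilon>0$. Assumptions C.2 to C.4 each include a decomposition
\[
b(\theta)=B\theta+c+r(\theta),\qquad \|B\|=\cO(n^{-\beta_1}),
\]
where $B$, $c$ and $r$ may depend on $n$. The exponents $\beta_1,\beta_2,\beta_3$ are all at least $\beta$.

\assum{C.1} $b$ is differentiable on $\cB$, and $\max_i\sup_{\cB}\|\nabla b_i\|=\cO(p^{1/2}n^{-\beta})$.

\assum{C.2} $r$ is differentiable on $\cB$, and $\max_i\sup_{\cB}\|\nabla r_i\|=\cO(p^{1/2}n^{-\beta_2})$.

\assum{C.3} $r(\theta)=n^{-\beta_2}Q(\theta)+e(\theta)$, where $Q(\theta)\equiv(\theta\T R_i\theta)_{i=1,\ldots,p}$ with $R_i$ symmetric. Writing $U$ for the matrix with rows $(R_i\theta_0)\T$,
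\[
\|U\|=\cO(1),\qquad
\sup_{\|s\|=1}\Big\|\sum_{i=1}^p s_iR_i\Big\|=\cO(1),\qquad
\sup_{\cB}\|e\|=\cO(p^{1/2}n^{-\beta_3}).
\]

\assum{C.4} $r=0$.

\medskip
Since $p$ varies with $n$, a condition imposed for every unit vector refers to every sequence of unit vectors. Choosing a maximizing sequence gives the supremum in Assumption C.3. The next two conditions are used only in Theorem~\ref{thm:incons}.

\assum{D} $\pi$ is twice continuously differentiable, $\max_i\sup_{\cB}\|\nabla^2\pi_i\|=\cO(1)$, and $\|A\|+\|A^{-1}\|=\cO(1)$. For some $\kappa>0$ not depending on $n$, $\|\pi(\theta)-\pi(\theta_0)\|\ge\kappa\|\theta-\theta_0\|$ on $\Theta$.

\medskip
This condition is trivial when $\pi(\theta)=\theta$. For fixed $p$ it follows from the original requirement that $\pi$ be injective and twice continuously differentiable with $A$ nonsingular. Indeed, $\|\pi(\theta)-\pi(\theta_0)\|/\|\theta-\theta_0\|$ is bounded away from zero in a punctured open neighborhood of $\theta_0$, and it is continuous and positive on the compact complement of that neighborhood in $\Theta$. When $p$ diverges, the uniformity of $\kappa$ is an added requirement.

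\assum{E} There are positive definite matrices $\Sigma=\Sigma(n)$ with $\|\Sigma^{-1}\|=\cO(1)$, and a random variable $Z$, such that $n^\alpha s\T\Sigma^{-1/2}\{\wh\pi-\pi(\theta_0)\}\overset{D}{\to}Z$ for every sequence of unit vectors $s$.

\medskip
Usually $Z$ is standard normal. The last two conditions are the ones added to the main theorem. In both, $j$ is the number of the result considered.

\assum{F} $\E\|v\|=\cO(\delta)$ if $j=1,2$, and $\E\|v\|^2=\cO(\delta^2)$ if $j=3$.

\medskip
For a consistent initial estimator $\|\Delta-v\|\le2\bar b$, so Assumption F is equivalent to the same bounds on $\Delta$. These are exactly the moment bounds used in the original proofs.

\assum{G} For $j=2,3$, at least one of the following holds:
\begin{enumerate}
\item[(i)] $\sup_\Theta\|r\|=\cO(p^{1/2}n^{-\beta_2})$ if $j=2$, and $\sup_\Theta\|e\|=\cO(p^{1/2}n^{-\beta_3})$ if $j=3$;
\item[(ii)] $\tau=\cO(\gamma_j)$.
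\end{enumerate}

Alternative (i) reads $\beta_2$ and $\beta_3$ as the orders of the remainders themselves. This agrees with the informal description of these exponents in Section 4 of Zhang et al.\ (2022).

\newpage
\appendix
\centerline{\Large\sc Supplementary Materials}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $t\equiv\|\theta-\theta_0\|$. Under Assumption C.$j$, choose $L$ from row $j$ of the table. The third row uses the identity $Q(\theta)-Q(\theta_0)=2U(\theta-\theta_0)+Q(\theta-\theta_0)$.
\begin{center}
\begin{tabular}{clll}
\toprule
$j$ & $L$ & $\rho(\theta)$ & $\omega_j(t)$\\
\midrule
1 & $0$ & $b(\theta)-b(\theta_0)$ & $pn^{-\beta}t$\\
2 & $B$ & $r(\theta)-r(\theta_0)$ & $pn^{-\beta_2}t$\\
3 & $B+2n^{-\beta_2}U$ & $n^{-\beta_2}Q(\theta-\theta_0)+e(\theta)-e(\theta_0)$ & $n^{-\beta_2}t^2+p^{1/2}n^{-\beta_3}$\\
4 & $B$ & $0$ & $0$\\
\bottomrule
\end{tabular}
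\end{center}
In every row $\|L\|=\cO(n^{-\beta})$, so \eqref{eq:key} applies for large $n$. Note also that $\omega_j(\delta)=\gamma_j$ for $j\le3$.

For $t\le\epsilon$ we have $\|\rho(\theta)\|\lesssim\omega_j(t)$. In rows 1 and 2 this is the mean value theorem on the convex set $\cB$, applied to each of the $p$ coordinates. In row 3 it follows from the bound on $e$ and from $\|Q(x)\|=\sup_{\|s\|=1}x\T(\sum_is_iR_i)x\lesssim\|x\|^2$. For $t>\epsilon$, the definition of $\rho$ gives
\[
\|\rho(\theta)\|\le(2\bar b/\epsilon+\|L\|)\,t\lesssim p^{1/2}n^{-\beta}t.
\]
Thus $\|\rho(\theta)\|\lesssim\omega_j(t)+p^{1/2}n^{-\beta}t\,\mathbf{1}(t>\epsilon)$ on all of $\Theta$. This bound is nondecreasing in $t$, so \eqref{eq:size} and \eqref{eq:key} yield, with $M\equiv(I_p+L)^{-1}$,
\begin{equation}\label{eq:master}
\|\Delta-Mv\|\lesssim\omega_j(H)+p^{1/2}n^{-\beta}H\,\mathbf{1}(H>\epsilon).
\end{equation}
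The last term can be omitted whenever $\|\rho(\theta)\|\lesssim\omega_j(t)$ also holds for $t>\epsilon$. This is so in row 1, because $p^{1/2}\le p$, and in row 4. It is also so under Assumption G(i): in row 2 we then have $\|\rho(\theta)\|\lesssim p^{1/2}n^{-\beta_2}\le\omega_2(t)/\epsilon$, and in row 3 the argument given for $t\le\epsilon$ applies everywhere.

Now take expectations in \eqref{eq:master}. Since $\E(v)=0$, the expectation of the left side is at least $\|\E(\Delta)\|$. For $j=4$ this gives $\E(\Delta)=0$. For $j\le3$, Assumption F and $\bar b=\cO(\delta)$ give $\E\{\omega_j(H)\}=\cO(\gamma_j)$. The last term, when present, has expectation $\tau$, which is $\cO(\gamma_j)$ under Assumption G(ii). This proves all the statements on the bias.

Finally, Assumptions B and C alone give $H=\cO_p(\delta)$. Hence $\omega_j(H)=\cO_p(\gamma_j)$ and $\Pr(H>\epsilon)\to0$, and \eqref{eq:master} gives the statement in probability.
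\end{proof}

\begin{Remark}
The same argument gives a necessary and sufficient condition. We have $(I_p+L)\E(\Delta)=-\E\{\rho(\wh\theta)\}$, and the singular values of $I_p+L$ lie in $[1/2,3/2]$. Under Assumption F, the bias is therefore $\cO(\gamma_j)$ if and only if $\|\E\{\rho(\wh\theta)\mathbf{1}(\wh\theta\notin\cB)\}\|=\cO(\gamma_j)$. This is the contribution of the event discarded in the original proof.
\end{Remark}

\section{Proof of Theorem~\ref{thm:incons}}

\begin{proof}
Let $w\equiv\pi(\wh\theta)-\pi(\theta_0)$. By \eqref{eq:root} and Assumption D,
\[
\|w-v\|\le2\bar b,\qquad \kappa\|\Delta\|\le\|w\|\le H.
\]
In particular $\|\Delta\|=\cO_p(\delta)$. If $\|\Delta\|\le\epsilon$, Taylor's theorem in each coordinate gives $\|w-A\Delta\|\lesssim p^{1/2}\|\Delta\|^2\lesssim p^{1/2}H^2$. Otherwise $H>\kappa\epsilon$, and $\|w-A\Delta\|\le(1+\|A\|/\kappa)H\lesssim H^2$. In both cases,
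\begin{equation}\label{eq:incons}
\|A\Delta-v\|\lesssim p^{1/2}H^2+\bar b.
\end{equation}
Taking expectations and using $\|A^{-1}\|=\cO(1)$ proves the first result.

Since $\wh\pi-\pi(\theta_0)=v+b(\theta_0)$, inequality \eqref{eq:incons} also gives
\[
n^\alpha\|A\Delta-\{\wh\pi-\pi(\theta_0)\}\|=\cO_p(p^{3/2}n^{-\alpha}+p^{1/2}n^{\alpha-\beta})=o_p(1)
\]
under the conditions of the second result. For a consistent initial estimator $w=A\Delta$, so the term $p^{3/2}n^{-\alpha}$ is absent. The matrix $P\equiv V^{-1/2}A^{-1}\Sigma^{1/2}$ satisfies $PP\T=I_p$, so $P\T s$ is a unit vector. As $V^{-1/2}=P\Sigma^{-1/2}A$ and $\|\Sigma^{-1/2}\|=\cO(1)$,
\[
n^\alpha s\T V^{-1/2}\Delta=n^\alpha(P\T s)\T\Sigma^{-1/2}\{\wh\pi-\pi(\theta_0)\}+o_p(1),
\]
which converges in distribution to $Z$ by Assumption E.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
Let $\Theta=[-1,1]$, $\theta_0=0$ and $n\ge4$. We observe i.i.d.\ triples $(X_i,W_i,W_i')$ with independent components, where $X_i\in\{-1,1\}$ has mean $\theta$ and $W_i,W_i'$ are uniform on $(0,1)$. For each $n$, choose an even $m$ with $2\le m\le n$, a number $0<a\le1/n$, and a probability $\eta$, with $\eta\to0$. Set
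\[
T\equiv\bar X+a(1-X_1\cdots X_m).
\]
Then $T\in[-1,1]$, because the second term is either $0$ or $2a$, and in the latter case $\bar X\le1-2/n$.

If $W_1>\eta$, let $\wh\pi=T$. Otherwise let $\wh\pi=1$ when $W_1'\le(1+T)/2$ and $\wh\pi=-1$ when not. This occasional rounding preserves the mean, so
\[
\pi(\theta,n)=\theta+a(1-\theta^m).
\]
The estimator $\wh\pi$ is consistent because $a\to0$ and $\eta\to0$. Under $\theta_0=0$ we have $|v|\le|\bar X|+1/n$ when $W_1>\eta$, and $|v|\le2$ always. Hence $v=\cO_p(n^{-1/2})$. Khintchine's inequality, $\E|\bar X|^q=\cO(n^{-q/2})$, further gives $\E|v|^q=\cO(n^{-q/2}+\eta)$.

Since $am\le1$, the continuous map $\pi(\cdot,n)$ is strictly increasing on $[-1,1]$, and it fixes both endpoints. So JINI exists, is unique, and equals $\pm1$ whenever $W_1\le\eta$. Equation \eqref{eq:root} reads $\wh\theta=v+a\wh\theta^m$, and since $m$ is even,
\[
\E(\wh\theta)-\theta_0=a\,\E(\wh\theta^m)\ge a\eta.
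\]

For the first claim, take $m=2$, $a=n^{-2}$ and $\eta=1/\log n$. Then $b(\theta)=n^{-2}(1-\theta^2)$. Assumptions C, C.1, C.2, C.3 and G(i) hold with the stated exponents, taking $B=0$, $c=a$, $R_1=-1$ and $e=0$.

For the second claim, take $m=2\lfloor n/2\rfloor$, $a=1/n$, $\eta=n^{-q/2}$ and $\epsilon=1/2$. Assumption C holds with $\beta=1$. Put $B=0$, $c=a$, $R_1=0$ and $r(\theta)=e(\theta)=-\theta^m/n$. On $\cB$, this function and its derivative are bounded in absolute value by $2^{1-m}$. Hence Assumptions C.2 and C.3 hold for all $\beta_2,\beta_3\ge1$.
\end{proof}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{5pt}

Arvanitis, S. and Demos, A. (2010). Stochastic expansions and moment approximations for three indirect estimators. MPRA Paper 122369.

Gao, X., Sitharam, M., and Roitberg, A. E. (2017). Bounds on the Jensen gap, and implications for mean-concentrated distributions. arXiv:1712.05267.

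Gouri\'eroux, C., Monfort, A., and Renault, E. (1993). Indirect inference. \emph{Journal of Applied Econometrics}, 8:S85--S118.

Gouri\'eroux, C., Renault, E., and Touzi, N. (2000). Calibration by simulation for small sample bias correction. In \emph{Simulation-based Inference in Econometrics: Methods and Applications}, pages 328--358.

Guerrier, S., Dupuis-Lozeron, E., Ma, Y., and Victoria-Feser, M.-P. (2019). Simulation-based bias correction methods for complex models. \emph{Journal of the American Statistical Association}, 114:146--157.

Guerrier, S., Karemera, M., Orso, S., Victoria-Feser, M.-P., and Zhang, Y. (2020). A general approach for simulation-based bias correction in high dimensional settings. arXiv:2010.13687.

Kuk, A. Y. C. (1995). Asymptotically unbiased estimation in generalized linear models with random effects. \emph{Journal of the Royal Statistical Society: Series B}, 57:395--407.

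Liao, J. G. and Berg, A. (2017). Sharpening Jensen's inequality. arXiv:1707.08644.

MacKinnon, J. G. and Smith, A. A. (1998). Approximate bias correction in econometrics. \emph{Journal of Econometrics}, 85:205--230.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics}, 4:2111--2245.

Zhang, Y., Ma, Y., Orso, S., Karemera, M., Victoria-Feser, M.-P., and Guerrier, S. (2022). Just identified indirect inference estimator: Accurate inference through bias correction. arXiv:2204.07907.

Zhang, Y., Ma, Y., Cai, T., He, X., and Guerrier, S. (2026). Calibrated estimation and inference for semiparametric regression models. arXiv:2605.08656.

\endgroup

\end{document}
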